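# Recovering a Multivariate Copula from Its Conditional Copulas

Claude

*Autonomous unpublished manuscript*

A conditional copula describes dependence after the conditional margins have been removed, and a vine supplies those margins through its first tree. This article asks whether conditional copulas determine a distribution when no unconditional copula is given. For three variables with an almost everywhere positive density, the answer is yes if the conditional copula densities are bounded away from zero and infinity and satisfy a mild continuity condition. We give an explicit reconstruction formula. It follows that every continuous, strictly positive copula density on the closed $n$-cube, $n\ge3$, is determined by $n(n-1)/2$ families of conditional copulas. Counterexamples show that continuity cannot be dropped, even for densities arbitrarily close to 1, and that the conditioning values must be known. We also ask which conditional copulas can occur together. A positive density in which every pair has a Gaussian copula given all other variables has a Gaussian copula, even if the conditional correlations are allowed to vary. A copula density that is analytic and strictly positive on the closed cube has finitely many conditional copulas only if it splits into independent pairs and single variables.

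**KEY WORDS:** Compatibility; conditional copula; identifiability; simplifying assumption; vine

## 1. INTRODUCTION

Dependence between uncertain quantities is often easiest to assess two variables at a time, with other variables held fixed. Vines⁽¹⁻³⁾ assemble such assessments into a joint distribution. The first tree of a vine carries unconditional copulas, and the later trees carry conditional ones. The copulas can be chosen freely, so within a single vine the conditional copulas say nothing about the first tree.

Bedford, Daneshkhah, and Wilson⁽⁴⁾ look at all vines at once. For a continuous, strictly positive copula density $f$, they introduce the set $\mathcal C(f)$ of all its bivariate conditional copula densities. They prove that this set is relatively compact, and deduce that a single finite basis approximates all its members to a given accuracy. We ask the converse question: *do the conditional copulas determine $f$?*

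There are classical results of this kind for other conditional objects. By Brook's lemma,⁽⁵,⁶⁾ a positive density is determined by its full conditional densities, and there is a large literature on conditional specification.⁽⁷⁾ A bivariate density is determined by its margins and its local dependence function.⁽⁸⁾ These results do not apply here. A conditional copula describes a slice of $f$ only up to an unknown increasing transformation of each coordinate, and the transformations change from slice to slice. Durante, Klement, and Quesada-Molina⁽⁹⁾ use conditional copulas to study compatibility, but they take the bivariate margins as given. We have not found our question in the literature.

The main objective of this article is to show that the answer is yes under the assumptions of Ref. 4. In three dimensions the unknown transformations can be found by solving three separable differential equations. We borrow from Brook the idea of working outward from a reference point. Here that point is a corner of the cube. In higher dimensions, the first tree of any regular vine can be replaced by conditional copulas. Unlike in Brook's lemma, positivity alone is not enough.

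We then consider which conditional copulas are compatible. Arnold, Castillo, and Sarabia⁽¹⁰⁾ characterized the multivariate normal distribution by normality of its bivariate conditional distributions. We show that Gaussian conditional *copulas* already force a Gaussian copula. Distributions with constant conditional copulas have been studied in Refs. 11–14. In particular, Stöber, Joe, and Czado⁽¹²⁾ identified them among Archimedean copulas and among normal scale mixtures. We find all those that are analytic and strictly positive on the closed cube, with no parametric or symmetry assumption.

## 2. CONDITIONAL COPULAS AND VINES

We call a copula density $f$ on $[0,1]^n$ *positive* if $f>0$ almost everywhere, and we identify densities that agree almost everywhere. Write $\mathcal P_n$ for the copula densities that are continuous and strictly positive on the closed cube. This is the class used in Ref. 4.

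Marginal densities are written $f_S$, and conditional distribution functions $F_{i|S}$. Let $c_{ij|S}(u,v;x_S)$ be the copula density of $(X_i,X_j)$ given $X_S=x_S$, where $u$ belongs to $X_i$, and put
$$H_{ij|S}(u\mid v;x_S)=\int_0^u c_{ij|S}(s,v;x_S)\,ds .$$
We shall use the standard identities
$$f_{ijS}=\frac{f_{iS}\,f_{jS}}{f_S}\;c_{ij|S}(F_{i|S},F_{j|S};x_S),\tag{1}$$
$$F_{i|jS}=H_{ij|S}(F_{i|S}\mid F_{j|S};x_S).\tag{2}$$
Applied recursively, they show that the copulas on the edges of a regular vine determine $f$.⁽²⁾

By a *family* we mean the function $x_S\mapsto c_{ij|S}(\cdot,\cdot;x_S)$. Two densities have the same family if these functions agree almost everywhere. The set $\mathcal C(f)$ consists of the values of all the families, including those with $S=\emptyset$.

DEFINITION 1. (Regular family) A measurable family $c(u,v;t)$, $t\in[0,1]$, of copula densities is *regular* if

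1. $L^{-1}\le c\le L$ for some constant $L$;
2. each $c(\cdot,\cdot;t)$ is continuous on $[0,1]^2$;
3. $c(\cdot,\cdot;t)\to c(\cdot,\cdot;0)$ uniformly as $t\downarrow0$.

The three families of any $f\in\mathcal P_3$ are regular. So is a family that uses a minimum information copula with continuous basis functions on each of finitely many bins, as in Ref. 4.

### 2.1. Example

Two limitations are immediate. The uniform density on $[0,\frac12]^3\cup[\frac12,1]^3$ has the same conditional copulas as the independent density, so positivity is needed. Also, every density of the form $f_{12}(x_1,x_2)$ has $c_{13|2}=c_{23|1}=1$, so two of the three families are not enough.

## 3. RECONSTRUCTION IN THREE DIMENSIONS

Throughout this section $\{i,j,k\}=\{1,2,3\}$. Consider the edge $x_j=x_k=0$ of the cube. The laws of $X_i$ given $X_j=0$, given $X_k=0$, and given both, are known transformations of one another. The corner value $c_{jk|i}(0,0;x_i)$ gives one further relation between their densities, and this is enough to find all three.

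Given three regular families, let $Q_{i|k}(\cdot;t)$ be the inverse of $u\mapsto H_{ij|k}(u\mid0;t)$. A prime denotes the derivative in the first argument. Define
$$\Lambda_i(s)=\int_0^sQ_{i|j}'(r;0)\,Q_{i|k}'(r;0)\,dr,\qquad W_i(x)=\int_0^x\frac{dt}{c_{jk|i}(0,0;t)},\tag{3}$$
$$E_i(x)=\Lambda_i^{-1}\!\left(\frac{\Lambda_i(1)}{W_i(1)}\,W_i(x)\right),\qquad a_{ij}(x)=Q_{i|j}(E_i(x);0).\tag{4}$$

THEOREM 1. *Let $c_{12|3}$, $c_{13|2}$, $c_{23|1}$ be regular families. At most one positive copula density has these conditional copulas. If it exists, then for almost every $x_k$,*
$$F_{i|k}(x_i\mid x_k)=Q_{i|k}\Big(H_{ik|j}\big(a_{ij}(x_i)\mid a_{kj}(x_k);0\big);\,x_k\Big),\tag{5}$$
*and the density is given by Equation (1), with $f_{ik}=\partial F_{i|k}/\partial x_i$.*

*Proof.* Let $f$ be such a density, and let $L$ be a common bound for the three families. Write Equation (1) once with $S=\{k\}$ and once with $S=\{i\}$, and cancel $f_{ik}>0$. This gives, almost everywhere,
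$$f_{ij}(x_i,x_j)=f_{jk}(x_j,x_k)\,\frac{c_{ij|k}(F_{i|k},F_{j|k};x_k)}{c_{jk|i}(F_{j|i},F_{k|i};x_i)}.\tag{6}$$
Integration over $x_i$ shows that $L^{-2}\le f_{jk}\le L^2$ almost everywhere. We may therefore take all the functions $F_{i|j}(\cdot\mid x_j)$ to be $L^2$-Lipschitz. The two expressions (2) for $F_{i|jk}$ give
$$H_{ij|k}(F_{i|k}\mid F_{j|k};x_k)=H_{ik|j}(F_{i|j}\mid F_{k|j};x_j)\tag{7}$$
for almost every $(x_j,x_k)$ and every $x_i$.

By Fubini's theorem, there are points $t^m\in(0,1)^3$ tending to $0$ such that, for every ordering of the indices:

- Equation (6) holds at $(x_j,x_k)=(t_j^m,t_k^m)$ for almost every $x_i$;
- Equation (7) holds at $(t_j^m,t_k^m)$, and at $(t_j^m,x_k)$ for almost every $x_k$.

By the Arzelà–Ascoli theorem, we can pass to a subsequence along which $F_{i|j}(\cdot\mid t_j^m)$ converges uniformly to a Lipschitz distribution function $\bar a_{ij}$, and $f_{jk}(t_j^m,t_k^m)\to\kappa_i>0$. Note also that $F_{j|k}(t_j^m\mid x_k)\le L^2t_j^m\to0$, uniformly in $x_k$.

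Taking the limit in Equation (7) at $(t_j^m,t_k^m)$ gives
$$H_{ij|k}(\bar a_{ik}\mid0;0)=H_{ik|j}(\bar a_{ij}\mid0;0).$$
Call this Lipschitz function $\bar E_i$. Then $\bar a_{ij}=Q_{i|j}(\bar E_i;0)$ and $\bar a_{ik}=Q_{i|k}(\bar E_i;0)$.

Next integrate Equation (6) over $x_i\in[0,x]$ at $(t_j^m,t_k^m)$. Bounded convergence gives
$$\bar a_{ij}(x)=\kappa_i\int_0^x\frac{c_{ij|k}(\bar a_{ik}(s),0;0)}{c_{jk|i}(0,0;s)}\,ds .$$
The numerator equals $1/Q'_{i|k}(\bar E_i(s);0)$. Differentiating, we obtain
$$Q'_{i|j}(\bar E_i;0)\,Q'_{i|k}(\bar E_i;0)\,\bar E_i'=\kappa_iW_i'$$
almost everywhere. Hence $\Lambda_i\circ\bar E_i=\kappa_iW_i$. At $x=1$ this gives $\kappa_i=\Lambda_i(1)/W_i(1)$, so $\bar E_i=E_i$ and $\bar a_{ij}=a_{ij}$.

Finally, the limit of Equation (7) at $(t_j^m,x_k)$ is
$$H_{ij|k}\big(F_{i|k}(x_i\mid x_k)\mid0;x_k\big)=H_{ik|j}\big(a_{ij}(x_i)\mid a_{kj}(x_k);0\big).$$
This is Equation (5). $\square$

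Equations (3)–(5) involve only integration, composition, and inversion of maps whose derivatives are bounded away from zero and infinity. By the chain rule, $f$ is a product of values of the given densities and their reciprocals, times a positive constant. These operations preserve continuity, analyticity, and uniform convergence, so we have the following.

COROLLARY 1. *Suppose the three conditional copula densities of a positive $f$ are continuous and strictly positive on $[0,1]^3$. Then $f\in\mathcal P_3$, and $f$ is analytic on the closed cube if they are. If $f_m,f\in\mathcal P_3$ and the three conditional copula densities of $f_m$ converge uniformly on $[0,1]^3$ to those of $f$, then $f_m\to f$ uniformly.*

Thus, within $\mathcal P_3$, good approximation of the conditional copulas alone gives good approximation of the joint density.

### 3.1. Example

Suppose all three families are $1+\theta(1-2t)(1-2u)(1-2v)$, where $|\theta|<1$. Put $h(u)=u+\theta u(1-u)$. Then $Q_{i|j}(\cdot;0)=h^{-1}$ and
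$$\Lambda_i(h(x))=\int_0^x\frac{ds}{h'(s)}=W_i(x).$$
So $E_i=h$ and $a_{ij}(x)=x$, and Equation (5) gives $F_{i|k}(x_i\mid x_k)=x_i$. The variables must therefore be pairwise independent, and $f=1+\theta\prod_i(1-2x_i)$.

### 3.2. Continuity and the Conditioning Values

One might expect, from Brook's lemma, that continuity is only a convenience. In fact, uniqueness fails without it, even arbitrarily close to independence.

PROPOSITION 1. *For every $\epsilon>0$ there are two different trivariate copula densities with values in $[1-\epsilon,1+\epsilon]$ that have the same three families of conditional copulas. Both are constant on the cells of a grid that is locally finite in the open cube.*

*Proof.* See Appendix A. $\square$

It is also necessary to know which copula belongs to which conditioning value. Even their order is not enough.

PROPOSITION 2. *There are different $f,g\in\mathcal P_3$ with the same bivariate margins, whose families of conditional copulas agree up to increasing reparameterizations of the conditioning variables. In particular, $\mathcal C(f)=\mathcal C(g)$.*

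*Proof.* See Appendix A. $\square$

## 4. HIGHER DIMENSIONS

### 4.1. Vines without Unconditional Copulas

Let $(T_1,\dots,T_{n-1})$ be a regular vine on $n\ge3$ elements, and choose an edge $e_0$ of $T_2$. Each edge $\{i,j\}$ of $T_1$ is a node of $T_2$. Take the path in $T_2$ that starts at this node and whose last edge is $e_0$. Its first edge involves $i$, $j$, and one more variable $k$. Replace $c_{ij}$ by $c_{ij|k}$, and leave the later trees unchanged. The resulting *conditional specification* has $n(n-1)/2$ families, one for each pair of variables, and none is unconditional. It contains all three families on the variables of $e_0$.

THEOREM 2. *Let $f$ be a positive copula density whose three families on the variables of $e_0$ are regular. No other positive copula density has the same conditional specification. In particular, this holds for every $f\in\mathcal P_n$, every regular vine, and every $e_0$.*

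*Proof.* Let $g$ be positive and have the same specification. By Theorem 1, $f$ and $g$ have the same margin on the variables of $e_0$. We move outward along $T_2$.

Suppose the next edge joins $\{j,k\}$, where $f_{jk}=g_{jk}$ is already known, to $\{i,j\}$. The specification contains $c_{ik|j}$ and $c_{ij|k}$. In Equation (2) the two densities have the same function $H$ and the same second argument. Hence, for almost every $(x_j,x_k)$,
$$(F^g_{i|k})^{-1}\circ F^f_{i|k}=(F^g_{i|jk})^{-1}\circ F^f_{i|jk}=(F^g_{i|j})^{-1}\circ F^f_{i|j}$$
as maps of $x_i$. The left side does not involve $x_j$, and the right side does not involve $x_k$. So they equal one fixed map $\gamma$. Integrating $F^f_{i|k}(x\mid x_k)=F^g_{i|k}(\gamma(x)\mid x_k)$ over $x_k$ gives $\gamma(x)=x$. Thus $f_{ijk}=g_{ijk}$.

By induction, the two densities agree on the first tree, and so on the whole vine. $\square$

Only one triple has to be regular. The other copulas may have unbounded densities and tail dependence.

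### 4.2. Conditioning on All Remaining Variables

For $n\ge4$ there is a second natural choice of families, namely $c_{ij|-ij}$, in which each pair is conditioned on all the other variables. We begin with an elementary observation.

LEMMA 1. *Let $p,\tilde p$ be continuous and strictly positive on $[0,1]^2$, and suppose that their normalizations have the same copula. Then*
$$p(x,y)=\kappa\,\tilde p(\alpha(x),\beta(y))\,\alpha'(x)\beta'(y)$$
*for a constant $\kappa$ and increasing $C^1$ diffeomorphisms $\alpha,\beta$ of $[0,1]$. Moreover:*

1. *For $y=0$ and for $y=1$, $\alpha$ carries the normalization of $p(\cdot,y)$ to that of $\tilde p(\cdot,y)$. The corresponding statement holds for $\beta$.*
2. *The corner ratio $p(0,0)p(1,1)/\{p(0,1)p(1,0)\}$ is the same for $p$ and $\tilde p$.*
3. *If $p=\tilde p$ on the sides $x=0$ and $y=0$, then $p=\tilde p$.*

*Proof.* Take $\alpha$ and $\beta$ to be the increasing maps between the margins. Statements 1 and 2 follow by evaluating the identity on the sides and at the corners. In statement 3, statement 1 forces $\alpha$ and $\beta$ to be the identity, and then $\kappa=1$. $\square$

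Let $\chi_{ij,k}(t)$ be the corner ratio of $f$ in the variables $(x_i,x_j)$, when $x_k=t$ and all remaining variables are zero.

THEOREM 3. *Let $f,g\in\mathcal P_n$, $n\ge3$, have the same families $c_{ij|-ij}$. Suppose that for each $k$ one of the following holds:*

*(a) no $c_{ij|-ij}$ with $i,j\ne k$ depends on $x_k$;*

*(b) for some $i,j\ne k$, the function $\chi_{ij,k}$ of $f$ is constant on no interval.*

*Then $f=g$. Condition (b) holds for every $k$ on a dense $G_\delta$ subset of $\mathcal P_n$, in the sup norm.*

*Proof.* See Appendix A. $\square$

For $n=3$, Theorem 1 shows that conditions (a) and (b) are unnecessary. We do not know whether they can be removed for $n\ge4$.

## 5. COMPATIBILITY OF CONDITIONAL COPULAS

Theorem 1 produces the only candidate for $f$, but that candidate need not have the prescribed conditional copulas. We now settle existence in two cases that are common in modeling.

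### 5.1. Gaussian Conditional Copulas

Gaussian copulas with nonzero correlation are not regular, but they can be treated directly. A vine allows a Gaussian conditional correlation to vary with the conditioning values, as in Section 2.1 of Ref. 4. This freedom disappears when every pair is required to be conditionally Gaussian.

THEOREM 4. *Let $f$ be a positive copula density in dimension $n\ge3$. Suppose that every $c_{ij|-ij}$ is Gaussian, with correlation $\rho_{ij}(x_{-ij})\in(-1,1)$, for almost every $x_{-ij}$. Then each $\rho_{ij}$ is constant almost everywhere. The matrix $K$ with $K_{ii}=1$ and $K_{ij}=-\rho_{ij}$ is positive definite, and $f$ is the copula density of $N(0,K^{-1})$.*

*Proof.* See Appendix A. $\square$

### 5.2. Constant Conditional Copulas

For $f\in\mathcal P_n$, each family is a continuous function on a connected set. So $\mathcal C(f)$ is finite exactly when every family is constant, that is, when the simplifying assumption holds for every vine. Below, "analytic" means real analytic on a neighborhood of the closed cube or square.

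THEOREM 5. *Let $f\in\mathcal P_n$ be analytic. Then $\mathcal C(f)$ is finite if and only if the variables split into mutually independent blocks of size at most two.*

*Proof.* See Appendix A. $\square$

Combining this with Corollary 1 gives a statement that assumes no smoothness of the joint density.

COROLLARY 2. *Three bivariate copulas with analytic, strictly positive densities on the closed square are the constant conditional copulas of a positive trivariate density if and only if at least two of them are the independence copula.*

The corollary applies to all minimum information copulas with polynomial basis functions. Indeed, their densities have the form $d^{(1)}(u)d^{(2)}(v)A(u,v)$ with $A$ analytic, and $1/d^{(1)}(u)=\int d^{(2)}(v)A(u,v)\,dv$ is then analytic, as is $1/d^{(2)}$. An expert who assigns constant copulas of this kind to all three conditional pairs is therefore inconsistent with every positive density as soon as two of them express any dependence, however weak.

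### 5.3. Example

Analyticity cannot be weakened to smoothness. Take small, nonzero, smooth functions $\xi,\eta$ with zero integral, supported in disjoint closed intervals. Put $c(x,y)=1+\xi(x)\eta(y)$ and
$$f=c(x_1,x_2)\,c(x_2,x_3)\,c(x_3,x_1)=1+\xi(x_1)\eta(x_2)+\xi(x_2)\eta(x_3)+\xi(x_3)\eta(x_1).$$
The map $F_{1|3}(\cdot\mid x_3)$ moves points only within the interval carrying $\eta$, and $F_{2|3}(\cdot\mid x_3)$ only within the interval carrying $\xi$. Hence $c(F_{1|3},F_{2|3})=c(x_1,x_2)$, and Equation (1) gives $c_{12|3}=c$. By cyclic symmetry, all three families are constant and nontrivial.

## 6. CONCLUSION

The conditional copulas of a continuous, strictly positive copula density determine it, provided that we know the conditioning values to which they belong. The information discarded when conditional margins are removed can be recovered from the way the families meet on the boundary of the cube. Assessments made for different vine structures therefore constrain one another strongly, and Equations (3)–(5) give a way to test them for consistency.

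Two questions remain open. The first is whether Theorem 3 holds for all of $\mathcal P_n$ when $n\ge4$. The second is whether uniqueness in three dimensions extends to all densities that are continuous and strictly positive only on the open cube. Proposition 1 shows that a proof would have to use more than upper and lower bounds on the density.

## APPENDIX A

### Proof of Proposition 1

For $v\in\mathbb Z^3$ put $s_k=(-1)^{v_k}$. Let $\tau_k$ be the bijection of $\mathbb Z^3$ that fixes $v_k$ and adds $s_k$ to each of the other two coordinates. Define $m^\pm(v)\in\mathbb Z^3$ by
$$m^\pm(v)_i=v_i\pm\tfrac12(s_j+s_k).$$
The map $\tau_k$ reverses $s_i$ and $s_j$ and keeps $s_k$. Therefore
$$m^-(\tau_kv)_k=v_k+\tfrac12(s_i+s_j),\qquad m^-(\tau_kv)_i=v_i+s_k-\tfrac12(s_k-s_j).$$
That is, $m^-\circ\tau_k=m^+$ for each $k$.

Let $p^\pm$ be the probability mass function proportional to $\exp(-\delta\|m^\pm(v)\|_1)$. The two normalizing constants are equal, and $p^-\circ\tau_k=p^+$. So every slice $v_k=t$ of $p^-$ is a translate of the same slice of $p^+$. In particular, $p^+$ and $p^-$ have the same margins $\mu_k$. They differ at $v=(2,2,2)$, where $m^+=(3,3,3)$ and $m^-=(1,1,1)$.

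In coordinate $k$, divide $(0,1)$ into consecutive half-open intervals $I_{k,t}$, $t\in\mathbb Z$, of lengths $\mu_k(t)$. Give the cell $\prod_kI_{k,v_k}$ the constant density
$$f^\pm=p^\pm(v)\Big/\prod_k\mu_k(v_k).$$
These are different copula densities. Given $x_k\in I_{k,t}$, transform each of the other two coordinates by the increasing map that sends $I_{i,r}$ affinely onto $I_{i,r+(-1)^t}$ for every $r$. This carries the conditional law under $f^+$ to that under $f^-$, so the conditional copulas agree.

Finally, $\|m^\pm(v)-v\|_1\le3$. Hence $p^\pm$ and the $\mu_k$ are within a factor $e^{6\delta}$ of the product law proportional to $e^{-\delta\|v\|_1}$ and of its margins, respectively. This gives $e^{-24\delta}\le f^\pm\le e^{24\delta}$, and we take $\delta$ small. $\square$

### Proof of Proposition 2

We work on $\mathbb R^3$. Writing $s^\pm$ for positive and negative parts, put
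$$\Psi(r,s)=\exp\big\{-|r|-|s|+\min(r^+,s^+,2)+\min(r^-,s^-,2)\big\}.$$
If $|r|\le2$ or $|s|\le2$, then $\Psi(r,s)=\exp\{-\frac12(|r|+|s|+|r-s|)\}$.

On the slab $|x_k|\le1$, define $p(x)=\Psi(x_i-x_k,x_j-x_k)$. Where two slabs meet, both definitions equal $\exp\{-\frac12\sum_{i<j}|x_i-x_j|\}$, so they are consistent. The function $\log p(x)+\|x\|_1$ extends continuously to the closure of the slabs in $[-\infty,\infty]^3$. By Tietze's theorem, it extends continuously to all of $[-\infty,\infty]^3$, and this defines $p$ on $\mathbb R^3$.

Let $b\ne0$ be continuous, odd, supported in $[-\frac14,\frac14]$, and small enough that
$$p_a(x)=p(x)+\prod_ib(x_i-a)$$
is strictly positive for $a\in\{0,\frac12\}$. These two functions are different, but they have the same bivariate margins. Transforming each coordinate by the Laplace distribution function turns them into continuous, strictly positive functions on the closed unit cube. After normalization, their copula densities $f$ and $g$ therefore belong to $\mathcal P_3$, are different, and have the same bivariate margins.

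For $|t|>1$, the slices $x_k=t$ of $p_0$ and $p_{1/2}$ coincide. For $|t|\le1$, the slice of $p_a$, translated by $(-t,-t)$, is
$$\Psi(r,s)+b(t-a)\,b(r+t-a)\,b(s+t-a).$$
This depends only on $t-a$, and it equals $\Psi$ when $|t-a|\ge\frac14$. The two families thus agree after any increasing homeomorphism of $t$ that is the identity outside $[-1,1]$ and adds $\frac12$ on $[-\frac14,\frac14]$. $\square$

### Proof of Theorem 3

Consider the edge of the cube through the origin in direction $k$. Let $\psi_k$ be the increasing diffeomorphism that carries the normalization of $f$ on this edge to that of $g$.

Suppose that (b) holds for $k$, and write $\chi=\chi_{ij,k}$. By Lemma 1(2), $\chi$ is the same for $f$ and $g$. It is a ratio of values on four parallel edges, and these edges are linked in pairs as opposite sides of two-dimensional faces. By Lemma 1(1), the same map $\psi_k$ serves for all four. Hence $\chi(\psi_k(t))$ is a constant multiple of $\chi(t)$, and $t=0$ shows that the constant is 1.

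If $\psi_k$ were not the identity, there would be an open interval without fixed points, bounded by two fixed points. On that interval the iterates of $\psi_k$ converge to one endpoint, so $\chi$ would be constant there. Thus $\psi_k$ is the identity whenever (b) holds.

Now put
$$\tilde g(x)=\kappa\,g(\psi_1(x_1),\dots,\psi_n(x_n))\prod_k\psi_k'(x_k),$$
with $\kappa$ chosen so that $\tilde g(0)=f(0)$. Then $\tilde g=f$ on the edges through the origin. For each $k$, either $\psi_k$ is the identity or the conditional copulas do not depend on $x_k$. So corresponding two-dimensional slices of $\tilde g$ and $f$ have the same copula.

We show that $\tilde g(x)=f(x)$ by induction on the number of nonzero coordinates of $x$. If $x_i,x_j\ne0$, consider the $(i,j)$-slice through $x$. Points on its sides $x_i=0$ and $x_j=0$ have fewer nonzero coordinates, so Lemma 1(3) applies. Hence $\tilde g=f$. Since $f$ and $g$ both have uniform margins, every $\psi_k$ is the identity, and $f=g$.

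For the last assertion, note that $\mathcal P_n$ is a Baire space, being relatively open in a closed affine subspace of $C([0,1]^n)$. Fix $i,j,k$ and an open interval $I$ with rational endpoints. The set of $f$ for which $\chi_{ij,k}$ is nonconstant on $I$ is open. To see that it is dense, suppose that $\chi_{ij,k}$ is constant on $I$, and add $\epsilon\,b(x_i)b(x_j)w(x_k)$ to $f$. Here $b$ is continuous with zero integral, $b(0)=1$, and $b(1)=0$, while $w\ne0$ is continuous with compact support in $I$. This keeps the margins uniform and changes exactly one factor of $\chi_{ij,k}$, making it nonconstant on $I$. Baire's theorem completes the proof. $\square$

### Proof of Theorem 4

All identities are understood almost everywhere. Let $\Phi$ be the standard normal distribution function, and put $A_i=\Phi^{-1}(F_{i|-i})$. For a fixed pair $i,j$, write
$$Z_i=\Phi^{-1}(F_{i|-ij}),\qquad Z_j=\Phi^{-1}(F_{j|-ij}),\qquad\sigma=(1-\rho_{ij}^2)^{1/2}.$$
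Equation (2) reads
$$A_i=(Z_i-\rho_{ij}Z_j)/\sigma,\qquad A_j=(Z_j-\rho_{ij}Z_i)/\sigma.\tag{A.1}$$
Here $Z_i$ does not involve $x_j$, $Z_j$ does not involve $x_i$, and $\rho_{ij}$ involves neither. So the difference $A_i(x_i,x_{-i})-A_i(x_i',x_{-i})$ does not involve $x_j$.

This holds for every $j\ne i$. By Fubini's theorem, $A_i=y_i+M_i(x_{-i})$, where $y_i=A_i(x_i,x^0_{-i})$ for a fixed typical point $x^0_{-i}$. The map $x_i\mapsto y_i$ is an increasing bijection onto $\mathbb R$, and by positivity it preserves null sets in both directions. In the coordinates $y$ we have a positive density $p$ on $\mathbb R^n$, and the law of $Y_i$ given the other variables is $N(-M_i,1)$.

By Equation (A.1), $A_i+\rho_{ij}A_j=\sigma Z_i$ does not involve $y_j$. Neither does $M_j$, so neither does $M_i+\rho_{ij}y_j$. Thus $M_i$ is affine in each variable separately, and hence is a polynomial. Its partial derivatives $-\rho_{ij}$ are bounded, so they are constant. Therefore $M_i=b_i-\sum_{j\ne i}\rho_{ij}y_j$ for some constants $b_i$.

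It follows that $\log p+\frac12y^\top Ky+b^\top y$ does not involve any $y_i$, and so is constant. Since $p$ is integrable, $K$ is positive definite. $\square$

### Proof of Theorem 5

If the blocks are independent and have size at most two, then each conditional copula is either the independence copula or the copula of a block. For the converse, assume that all families are constant. We first treat $n=3$, and show that at most one family differs from the independence copula.

*Step 1: a consistency equation.* Change each coordinate analytically so that the law of $X_i$ given $X_j=X_k=0$ is uniform. Let $R_{ij}(x_i,x_j)$ be the distribution function of $X_i$ given $X_j=x_j$ and $X_k=0$. It is analytic, and
$$R_{ij}(x_i,0)=x_i,\qquad R_{ij}(0,x_j)=0,\qquad R_{ij}(1,x_j)=1.$$
Call the pair $ij$ *trivial* if $c_{ij|k}=1$. This is equivalent to $R_{ij}\equiv x_i$, and also to $R_{ji}\equiv x_j$. Put $\lambda_{ij}(x_j)=\partial_{x_i}R_{ij}(0,x_j)>0$, so that $\lambda_{ij}(0)=1$.

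The slices $x_k=t$ and $x_k=0$ have the same copula. By Lemma 1(1), the map from the first to the second is $(R_{ik}(\cdot,t),R_{jk}(\cdot,t))$. Thus $F_{i|jk}=R_{ij}(R_{ik},R_{jk})$. Interchanging $j$ and $k$ gives a second expression for the same function. With $(x_1,x_2,x_3)=(x,y,z)$ and $i=2$, we obtain
$$R_{23}\big(R_{21}(y,x),R_{31}(z,x)\big)=R_{21}\big(R_{23}(y,z),R_{13}(x,z)\big).\tag{A.2}$$
Relations of this shape occur in the theory of Yang–Baxter maps,⁽¹⁵⁾ although we use no result from that theory.

*Step 2: expansion at $x=0$.* Suppose that at least two pairs are nontrivial, one of them being $23$. There is then an integer $\alpha\ge1$ such that
$$R_{21}(y,x)=y+x^\alpha e_2(y)+O(x^{\alpha+1}),\qquad R_{31}(z,x)=z+x^\alpha e_3(z)+O(x^{\alpha+1}),$$
where $e_2$ and $e_3$ are not both identically zero. They are analytic and vanish at 0 and 1. Write $Y=R_{23}(y,z)$. The coefficient of $x^\alpha$ in Equation (A.2) gives
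$$e_2(y)Y_y+e_3(z)Y_z=\lambda_{13}(z)^\alpha\,e_2(Y).\tag{A.3}$$
If $e_2\equiv0$, this forces $Y_z\equiv0$, contrary to the nontriviality of $23$. By symmetry, $e_3\not\equiv0$. So all three pairs are nontrivial, and everything below remains valid under any permutation of the indices.

*Step 3: a first integral.* Let $z_1$ be the first positive zero of $e_3$. For small $\epsilon>0$ put
$$m(y,z)=\frac{e_2(y)\,Y_y}{e_2(Y)},\qquad0<y\le\epsilon.$$
Since $e_2$ has a zero of finite order at 0 and $Y/y$ is analytic and positive, $m$ extends continuously to $[0,\epsilon]\times[0,1]$. Also, $m(y,0)=1$.

Let $\omega$ be a primitive of $1/e_2$ near 0, and let $D=e_2\partial_y+e_3\partial_z$. Equation (A.3) says that $D\,\omega(Y)=\lambda_{13}(z)^\alpha$. The operator $e_2\partial_y$ commutes with $D$, annihilates the right side, and sends $\omega(Y)$ to $m$. Hence $Dm=0$.

Follow the flow of $D$ in the direction in which $y$ decreases. All trajectories in $(0,\epsilon)\times(0,z_1)$ converge to the same point, which is either $(0,0)$ or $(0,z_1)$. So $m$ is constant on this rectangle, and the constant is 1. By analyticity, $e_2(y)Y_y=e_2(Y)$ on the whole square. Equation (A.3) becomes
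$$e_3(z)\,Y_z=\big(\lambda_{13}(z)^\alpha-1\big)\,e_2(Y).\tag{A.4}$$

*Step 4: the contradiction.* Since $Y_z\not\equiv0$, Equation (A.4) shows that $\lambda_{13}$ is not constant. By permutation, no $\lambda_{ij}$ is constant. Differentiating Equation (A.4) in $y$ at $y=0$ gives
$$e_3\,(\log\lambda_{23})'=e_2'(0)\,(\lambda_{13}^\alpha-1),\tag{A.5}$$
and in particular $e_2'(0)\ne0$.

Interchanging the indices 1 and 2 gives
$$\tilde e_3\,(\log\lambda_{13})'=\tilde\kappa\,(\lambda_{23}^\beta-1),\qquad\tilde\kappa\ne0,$$
where $Z=R_{32}(z,y)=z+y^\beta\tilde e_3(z)+O(y^{\beta+1})$ and $\tilde e_3\not\equiv0$. Interchanging 2 and 3 in Equation (A.4) gives
$$e_2(y)Z_y=(\lambda_{12}(y)^\alpha-1)\,e_3(Z).$$
The terms of lowest order in $y$ in this last equation show that $\tilde e_3$ is a nonzero multiple of $e_3$.

Therefore $A=\alpha\log\lambda_{13}$ and $B=\beta\log\lambda_{23}$ satisfy
$$e_3A'=\kappa_1(e^B-1),\qquad e_3B'=\kappa_2(e^A-1),$$
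with $\kappa_1\kappa_2\ne0$. It follows that $A=B=0$ at both $z=0$ and $z=z_1$. It also follows that
$$\kappa_2(e^A-1-A)-\kappa_1(e^B-1-B)$$
has zero derivative, and so vanishes identically.

Since $A$ is analytic and nonconstant, it has a nonzero extremum in $(0,z_1)$. At that point $A'=0$, so $B=0$. Then $e^A-1-A=0$, so $A=0$. This is a contradiction.

Thus two pairs, say $13$ and $23$, are trivial. Equation (6) then shows that $f_{13}(x_1,x_3)=f_{23}(x_2,x_3)$, so both equal 1. By Equation (1), $X_3$ is independent of $(X_1,X_2)$.

*Step 5: general $n$.* Every trivariate margin is analytic and has constant conditional copulas. By the case $n=3$, no two dependent pairs share a variable.

We show by induction on $|S|$ that $f_S$ is the product of the densities of the dependent pairs contained in $S$. This is clear for $|S|\le2$. For larger $S$, choose $\{i,j\}\subset S$ to be a dependent pair if $S$ contains one, and any pair otherwise. By induction, $X_i$ and $X_j$ are each independent of $X_{S\setminus\{i,j\}}$. Equation (1), with a constant conditional copula $c$, then gives
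$$f_S=f_{S\setminus\{i,j\}}\,c(x_i,x_j).$$
Integration shows that $c=f_{ij}$, which completes the induction. $\square$
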